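\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\e{\varepsilon}
\def\supp{\operatorname{supp}}
\def\sinc{\operatorname{sinc}}
\newenvironment{pf}[1][Proof]{\par\smallskip\noindent{\bf #1.} }{\hfill$\blacksquare$\par\medskip}
\newenvironment{rem}[1]{\par\medskip\noindent{\bf Remark} {\em (#1).} }{\par\medskip}

\begin{document}
\title{Kashin's representations in explicit Fourier frames}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For all $m<N$, we delete $m$ rows of the $N\times N$ discrete Fourier matrix in deterministic polynomial time, so that the remaining tight frame has Kashin's representations of level $N^{o(1)}\sqrt{N/m}$. This is optimal up to the factor $N^{o(1)}$. When $m$ is proportional to $N$, the level is $(\log N)^{O(\log\log N)}$ and the representations are computed in almost linear time. Earlier explicit choices of rows gave a level of order $N^{1/4}$ in this case. We also find the sharp level in the conversion theorem of Lyubarskii and Vershynin.
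\end{abstract}

\begin{IEEEkeywords}
Kashin's representations, uncertainty principles, partial Fourier matrices, explicit constructions
\end{IEEEkeywords}

\section{Introduction}

A redundant frame offers many expansions $x=\sum_{i=1}^N a_iu_i$ of the same vector. For quantization and for transmission with losses, one wants an expansion in which no coefficient is large, say $|a_i|\le K\|x\|_2/\sqrt N$. This is called a Kashin's representation of level $K$. If the frame is tight, rounding such coefficients to $q$ equally spaced values causes a relative error $O(K/q)$.

The main theorem of Lyubarskii and Vershynin \cite[Theorem~3.5]{LV} produces these representations, with level $(1-\eta)^{-1}\delta^{-1/2}$, in any tight frame that satisfies an uncertainty principle with parameters $\eta,\delta$. Their algorithm is fastest for Fourier frames, whose matrices consist of rows of the discrete Fourier transform (DFT). For a random half of the rows it gives level $O(\log^2N)$ in almost linear time.

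The randomness enters through the hypothesis. No efficient way is known to check the uncertainty principle for a random set of rows. For explicit sets, the available estimates stop at vectors with about $\sqrt N$ nonzero entries, and give a level of order $N^{1/4}$. Here and below, {\em explicit} means constructed by a deterministic algorithm in time polynomial in $N$.

We obtain the conclusion of the theorem for explicit Fourier frames of every order $N$, prime orders included. We prove the following.

(a) For every $m$, there is an explicit set of $m$ rows of the DFT whose deletion leaves a frame of level $N^{o(1)}\sqrt{N/m}$. No frame of these dimensions has a level of smaller order than $\sqrt{N/m}$.

(b) For every fixed redundancy greater than one, there are explicit Fourier frames of level $(\log N)^{O(\log\log N)}$. Exact representations in them are computed in $N(\log N)^{O(\log\log N)}$ operations.

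(c) The level in \cite[Theorem~3.5]{LV} can be lowered to $\frac12(1-\eta^2)^{-1/2}\delta^{-1/2}$, and this is sharp for $\eta^2\ge1/2\ge\delta$.

Parts (a) and (b) are the main contribution; part (c) is elementary. A consequence of (a) is that, for $k\ge N^{\Omega(1)}$, a fixed explicit set of $k^{1+o(1)}$ Fourier coefficients suffices to recover all approximately $k$-sparse vectors by $\ell_1$ minimization. The earlier explicit sets known to us need at least order $\min(k^2,N)$ coefficients.

Section~\ref{s:kashin} states the main theorem and its consequences. Section~\ref{s:computing} treats the conversion algorithm. Section~\ref{s:matrices} reviews earlier constructions and proves the main theorem.

\section{Kashin's representations}\label{s:kashin}

Logarithms are to the base $2$, and $e(t)=\exp(2\pi it)$. The letter $C$ denotes positive absolute constants that may change from line to line; $C_0$ and $C_1$ are fixed ones.

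\subsection{The level of a frame}

We identify a tight frame $(u_i)_{i=1}^N$ in $\C^n$ with the $n\times N$ matrix $U$ whose columns are the $u_i$, normalized by $UU^*=I$. Its {\em level} $K(U)$ is the least $K$ such that every $x\in\C^n$ can be written as
$$
x=Ua,\qquad \|a\|_\infty\le K\|x\|_2/\sqrt N .
$$
As in \cite{LV}, the frame satisfies the {\em uncertainty principle} (UP) with parameters $\eta,\delta\in(0,1)$ if $\|Ua\|_2\le\eta\|a\|_2$ whenever $|\supp a|\le\delta N$. Write $f_S$ for the restriction of $f$ to a set $S$. By passing to adjoints, the UP is equivalent to
\begin{equation}\label{UP}
\|f_S\|_2\le\eta\|f\|_2\quad\text{for }f\in\operatorname{range}U^*,\ |S|\le\delta N .
\end{equation}

\begin{observation}[Two descriptions of the level]\label{duality}
For a tight frame, the following are equivalent:

(i) $K(U)\le K$;

(ii) $\|f\|_2\le K\|f\|_1/\sqrt N$ for all $f\in\operatorname{range}U^*$;

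(iii) for every $b\in\C^N$ there is $g\in\ker U$ such that $\|b-g\|_\infty\le K\|b\|_2/\sqrt N$.
\end{observation}

\begin{pf}
Condition (i) says that the Euclidean unit ball lies in the image under $U$ of a cube. Comparing the support functions of these two bodies gives (ii). To pass from (i) to (iii), represent $x=Ub$. For the converse, take $b=U^*x$.
\end{pf}

\subsection{Explicit Fourier frames}

For $f:\Z_N\to\C$ put $\hat f(\xi)=N^{-1/2}\sum_uf(u)e(-u\xi/N)$. The {\em spectrum} of $f$ is $\supp\hat f$. For $\Lambda\subset\Z_N$, let $U_\Lambda$ be the matrix of this transform with the rows in $\Lambda$ deleted. It is a tight frame in $\C^n$, where $n=N-|\Lambda|$. Its kernel consists of the functions with spectrum in $\Lambda$. The range of $U_\Lambda^*$ consists of the functions whose transform vanishes on $\Lambda$.

\begin{theorem}[Explicit Fourier frames]\label{main}
Given $N\ge16$ and $1\le m<N$, a deterministic algorithm finds in time $N^{O(1)}$ a set $\Lambda\subset\Z_N$ with $|\Lambda|=m$ such that
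\begin{align}
K(U_\Lambda)&\le\sqrt{N/m}\;2^{C\sqrt{\log m\,\log\log N}},\label{first}\\
K(U_\Lambda)&\le\Big(\frac Nm\log N\Big)^{C\log\log N}.\label{second}
\end{align}
\end{theorem}

The proof is in Section~\ref{s:matrices}. Every tight frame of $N$ vectors in $\C^{N-m}$ has level $\Omega(\sqrt{N/m})$; see \cite{GG} or \cite[Chapter~10]{FR}. Thus \eqref{first} is optimal up to a factor $m^{o(1)}$ as soon as $m$ grows faster than every power of $\log N$. Estimate \eqref{second} is the better one when the redundancy $N/n>1$ is fixed.

\begin{rem}{Limitations}
The theorem falls short of the polylogarithmic level of random Fourier frames \cite{T,GMPT}. It also leaves open the construction of explicit frames, Fourier or not, with bounded level and bounded redundancy.
\end{rem}

\subsection{Uncertainty principle, sparse recovery}

\begin{corollary}\label{cor}
Let $\Lambda$ be as in Theorem~\ref{main}, let $K$ be the smaller of the two bounds, and put $k=N/(16K^2)$.

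(a) The frame $U_\Lambda$ satisfies the UP with $\delta=k/N$ and $\eta^2=1-1/(2K^2)$.

(b) Let $y\in\C^N$, and let $y^*$ have the least $\ell_1$ norm among the vectors whose transform equals $\hat y$ on $\Lambda$. Then
$$
\|y-y^*\|_2\le k^{-1/2}\min_{|S|\le k}\|y_{S^c}\|_1 .
$$
\end{corollary}

\begin{pf}
Suppose that $\hat f=0$ on $\Lambda$ and $|S|\le k$. By Observation~\ref{duality},
\begin{equation}\label{nsp}
\|f_S\|_1\le\sqrt k\,\|f\|_2\le\|f\|_1/4 .
\end{equation}
Hence $\|f_{S^c}\|_2\ge\frac34\|f\|_1/\sqrt N\ge\frac{3}{4K}\|f\|_2$, which gives (a).

For (b), take $f=y-y^*$. The inequality $\|y^*\|_1\le\|y\|_1$ implies $\|f_{S^c}\|_1-\|f_S\|_1\le2\|y_{S^c}\|_1$. By \eqref{nsp}, the left side is at least $\|f\|_1/2\ge2\sqrt k\,\|f\|_2$.
\end{pf}

\section{Computing Kashin's representations}\label{s:computing}

The next result strengthens \cite[Theorem~3.5]{LV}. Its first part needs only a bound on the level, so it applies directly to the frames of Theorem~\ref{main}.

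\begin{theorem}[Conversion at the optimal level]\label{conversion}
Let $U$ be a tight frame.

(a) Given $K\ge K(U)$, $\e\in(0,1]$ and $x\in\C^n$, one can compute an exact Kashin's representation of $x$ with level $(1+\e)K$. This takes $O(K/\e+K\log N)$ truncations and multiplications by $U$ and $U^*$.

(b) If $U$ satisfies the UP with parameters $\eta,\delta$, and $\delta N$ is an integer, then
$$
K(U)\le\begin{cases}
\eta\,\delta^{-1/2},&\eta^2\le1/2,\\
\frac12(1-\eta^2)^{-1/2}\delta^{-1/2},&\eta^2\ge1/2.
\end{cases}
$$
\end{theorem}

\begin{pf}
(a) We use the accelerated projected gradient method \cite[Theorem~4.4]{BT}. Suppose a convex function $G$ with $1$-Lipschitz gradient attains its minimum over a closed convex set at $a^*$. Then $s$ steps from the origin produce a point $a$ of the set with $G(a)-G(a^*)\le2\|a^*\|_2^2/(s+1)^2$.

Take $G(a)=\frac12\|x-Ua\|_2^2$ and the set $\|a\|_\infty\le K\|x\|_2/\sqrt N$. Projection onto this set is truncation of the coordinates. Since $G(a^*)=0$ and $\|a^*\|_2\le K\|x\|_2$, we get
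$$
\|x-Ua\|_2\le2K\|x\|_2/(s+1).
$$
Run the method once with $s=\lceil8K/\e\rceil$. The residual has norm at most $\e\|x\|_2/4$. Then run it $\lceil\log N\rceil$ times on the successive residuals with $s=\lceil4K\rceil$; each run at least halves the residual. Represent the last residual $x'$ by $U^*x'$. The sum of all these coefficient vectors represents $x$. Since $K\ge1$, its level is at most $K+\e K/2+\e/4\le(1+\e)K$.

(b) Put $k=\delta N$. Let $f\in\operatorname{range}U^*$ be a unit vector, and let $t$ be the $k$th largest modulus of its coordinates. By \eqref{UP}, we have $0<t\le\eta/\sqrt k$, and the squared moduli of the $N-k$ smallest coordinates sum to at least $1-\eta^2$. Therefore
$$
\|f\|_1\ge kt+(1-\eta^2)/t .
$$
The minimum over the allowed $t$ is $\sqrt k/\eta$ if $\eta^2\le1/2$, and $2\sqrt{k(1-\eta^2)}$ otherwise. Now apply Observation~\ref{duality}.
\end{pf}

\begin{rem}{Sharpness}
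Fix $\eta$ and $\delta\le\min(\eta^2,1/2)$. As $k=\delta N\to\infty$, part (b) is asymptotically attained by matrices with one row. If $\eta^2\le1/2$, take a unit row with $\lceil k/\eta^2\rceil$ equal nonzero entries. Otherwise take $2k-1$ entries equal to $\sqrt{(1-\eta^2)/k}$, and one more entry that brings the norm to $1$.
\end{rem}

\begin{rem}{Almost linear time}
The DFT of any order costs $O(N\log N)$ arithmetic operations. So for $m$ proportional to $N$, Theorems~\ref{main} and \ref{conversion} give exact representations in $N(\log N)^{O(\log\log N)}$ operations per vector, with no random bits. The set $\Lambda$ is computed once.
\end{rem}

\begin{rem}{History}
Studer, Goldstein, Yin and Baraniuk \cite{SGYB} improved the level in \cite{LV} to $\eta(1-\eta)^{-1}\delta^{-1/2}$, and they computed representations by first order methods. Part (b) is smaller than their bound for every $\eta$. Its proof is the usual estimate for best $k$-term approximation; compare \cite[Theorem~2.5]{FR}. The passage from a level to sparse recovery in Corollary~\ref{cor} is due to Kashin and Temlyakov \cite{KT}.
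\end{rem}

\section{Explicit Fourier matrices that satisfy the uncertainty principle}\label{s:matrices}

\subsection{Known constructions}

Random orthogonal frames have the optimal level, which is of order $\sqrt{(N/m)\log(2N/m)}$ \cite{K,GG}. Random Fourier frames of fixed redundancy have polylogarithmic level. This follows from the work of Bourgain and Talagrand \cite{T}, from \cite{GMPT}, or from the restricted isometry estimates of \cite{CT,RV}.

Explicit sets of Fourier rows have been obtained from difference sets \cite{XZG}, from arithmetic progressions attached to primes \cite{Iw}, and by derandomized sampling \cite{LN}. Their analysis rests on pairwise interactions of the columns. If the normalized columns of the deleted submatrix have inner products at most $\e$, then $K(U_\Lambda)\le\sqrt{\e N}$. For $m\le N/2$, the Welch bound forces $\e=\Omega(m^{-1/2})$. This method therefore cannot give a level of smaller order than $N^{1/2}m^{-1/4}$. We know of no earlier explicit construction that passes this threshold for the cyclic DFT.

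More is known for other matrices. Guruswami, Lee and Razborov \cite{GLR} constructed subspaces that give explicit frames of fixed redundancy and level $(\log N)^{O(\log\log\log N)}$. This is smaller than \eqref{second}, but their frames are not Fourier frames. Indyk \cite{In} obtained bounded level with growing redundancy. The restricted isometries of \cite{BDFKK,KM} pass the square root threshold; they are built from chirps and from strongly regular graphs.

The closest work is that of Cheraghchi and Indyk \cite{CI}. They recover sparse vectors from a nearly optimal explicit set of Walsh--Hadamard coefficients, by sampling subgroups of $\Z_2^n$ that come from linear lossless condensers. A cyclic group may have no proper nonzero subgroups. We use generalized arithmetic progressions in their place: among the frequencies for \eqref{first}, and among the coordinates for \eqref{second}.

\subsection{Preliminaries}

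Put $\nu=\lceil\log N\rceil\ge4$. We will verify condition (iii) of Observation~\ref{duality}. This condition persists when $\Lambda$ is enlarged, so it is enough to have $|\Lambda|\le m$. We give one construction for each of \eqref{first} and \eqref{second}; the algorithm uses the one with the smaller bound. Both rely on the following standard fact.

\begin{lemma}[Small bias]\label{bias}
Let $0<\e<1$, and let $s\ge8\e^{-2}\log(2N)$ be an integer. In time polynomial in $N$ and $s$ one can find $\alpha_1,\dots,\alpha_s\in\Z_N$ such that the function
$$
\beta(u)=\frac1s\sum_{j=1}^s\cos(2\pi\alpha_ju/N)
$$
satisfies $|\beta(u)|\le\e$ for all $u\ne0$.
\end{lemma}

\begin{pf}
Choose the $\alpha_j$ one at a time so as to minimize $\sum_{u\ne0}\cosh\big(\e\sum_j\cos(2\pi\alpha_ju/N)\big)$. By Hoeffding's lemma, a uniformly random choice multiplies this sum by at most $\exp(\e^2/2)$ on average. At the end, $\exp(\e s|\beta(u)|)\le2N\exp(s\e^2/2)$, so $|\beta(u)|\le5\e/8$. The margin allows the minimization to be done with $O(\log(Ns))$ bits of relative precision.
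\end{pf}

\subsection{Deleting an arbitrary number of rows}

Estimate \eqref{first} comes from uniform approximation of sparse functions by functions with a fixed small spectrum.

\begin{lemma}[Approximation]\label{approx}
Let $2\le B\le2N$ and $1\le r\le\nu$ be integers. Put $W=B\nu^r$, and let $0<\e<1$. There is a set $\Lambda$ with
$$
|\Lambda|\le B^rW^{C_0}\e^{-2}
$$
and with the following property. For every $y$ with $|\supp y|\le B^r$, some $g$ with spectrum in $\Lambda$ satisfies $\|y-g\|_\infty\le\e\|y\|_\infty$. The set is computed in time polynomial in $N$ and in the bound on its size.
\end{lemma}

\begin{pf}
{\em Step 1: kernels.} A {\em type} is a tuple $\tau=(p;l_1,\dots,l_r)$, where $p$ is one of the first $2Br\nu$ primes and $0\le l_1\le\dots\le l_r\le\nu$ are integers. The number $T$ of types is at most $W^C$. By Chebyshev's estimate, $p\le B\nu^C$.

The Fej\'er kernel $F_p(x)=|p^{-1}\sum_{j=0}^{p-1}e(jx/p)|^2$ has period $p$ and satisfies
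\begin{equation}\label{fejer}
F_p(x)\le\min\{1,\ \tfrac14\operatorname{dist}(x,p\Z)^{-2}\}.
\end{equation}
With $\sinc x=\sin(\pi x)/(\pi x)$, define for real $x$
\begin{align*}
\kappa_\tau(x)&=\prod_{i=1}^rF_p(2^{l_i}x),\\
\kappa^\circ_\tau(x)&=\sum_{j\in\Z}\kappa_\tau(x+j)\sinc^2(x+j).
\end{align*}
The function $\kappa_\tau$ is a combination of at most $(2p)^r$ exponentials $e(\theta x)$ with rational $\theta$. The Fourier transform of $\sinc^2$ vanishes outside $(-1,1)$. So $\kappa_\tau^\circ$ is a trigonometric polynomial of period $1$, and each of its frequencies is at distance less than $1$ from one of these $\theta$. There are at most $2(2p)^r\le B^rW^C$ such integers. Also, $\kappa_\tau^\circ\ge0$ and $\kappa_\tau^\circ(0)=1$.

{\em Step 2: splitting a sparse set.} Represent $u\in\Z_N$ by the point $x_u=u/N\in[0,1)$, and let $|S|\le B^r$. The dyadic interval of level $l$ and index $c$ is $[c2^{-l},(c+1)2^{-l})$. For $u\in S$ and $0\le i\le r$, let $l_i(u)$ be the least level at which the dyadic interval containing $x_u$ holds at most $B^{r-i}$ points of $S$. Then $0=l_0(u)\le\dots\le l_r(u)\le\nu$.

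Let $S'$ be the set of points with a given sequence $(l_i)$. An {\em $i$-interval} is a dyadic interval of level $l_i$ that meets $S'$. Each $(i-1)$-interval contains fewer than $2B$ of the $i$-intervals. This is clear if $l_i=l_{i-1}$. Otherwise the parent of each $i$-interval holds more than $B^{r-i}$ points of $S$, while the $(i-1)$-interval holds at most $B^{r-i+1}$. So there are fewer than $B$ parents.

Fix $u\in S'$. For each $i$, take the differences between the index of the $i$-interval containing $x_u$ and the indices of the other $i$-intervals in the same $(i-1)$-interval. Altogether these are fewer than $2Br$ nonzero integers, each with at most $\nu$ prime divisors. Hence one of our primes divides none of them. Assign such a prime to $u$.

We have partitioned $S$ into classes $S_\tau$. Within any $(i-1)$-interval, the $i$-intervals that meet $S_\tau$ have distinct indices modulo $p$.

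{\em Step 3: the sum over a class.} Fix $x\in\R$ and an $(i-1)$-interval. Let $I$ range over the $i$-intervals inside it that meet $S_\tau$. The sets $2^{l_i}(x-I)$ are unit intervals which are disjoint modulo $p$. By \eqref{fejer},
$$
\sum_I\sup_{x'\in I}F_p(2^{l_i}(x-x'))\le3+2\sum_{j\ge1}\frac1{4j^2}<4 .
$$
An $r$-interval holds one point of $S$. Applying the last inequality for $i=r,r-1,\dots,1$, we get $\sum_{u\in S_\tau}\kappa_\tau(x-x_u)\le4^r$. Since $\sum_{j\in\Z}\sup_{|t|<1}\sinc^2(t+j)<4$, it follows that
\begin{equation}\label{load}
\sum_{u\in S_\tau}\kappa^\circ_\tau(x_v-x_u)\le4^{r+1}\quad\text{for all }v\in\Z_N .
\end{equation}

{\em Step 4: the approximant.} Take $\beta$ from Lemma~\ref{bias} with bias $\e'=\e/(4^{r+1}T)$ and with the least allowed $s$. It has at most $W^C\e^{-2}$ frequencies. Let $\Lambda$ consist of all sums, modulo $N$, of a frequency of $\beta$ and one of the integers listed in Step~1 for some type. This set has the required size and does not depend on $y$.

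Given $y$, partition $S=\supp y$ as in Step~2 and put
$$
g(v)=\sum_\tau\sum_{u\in S_\tau}y(u)\,\beta(v-u)\,\kappa_\tau^\circ(x_v-x_u).
$$
The spectrum of $g$ lies in $\Lambda$. The term $u=v$, if present, equals $y(v)$. By \eqref{load}, the other terms contribute at most $\e'4^{r+1}T\|y\|_\infty=\e\|y\|_\infty$.
\end{pf}

\begin{pf}[Proof of \eqref{first}]
If $m<\nu$, the trivial bound $K(U)\le\sqrt N$ suffices. Otherwise put
$$
B=2^{\lceil\sqrt{\log m\log\nu}\,\rceil},\qquad V=B^{2C_0+1},
$$
so that $\nu\le B\le2m$. If $B^r\le m$, then $r\le\sqrt{\log m/\log\nu}$, and therefore $\nu^r\le B$ and $r+1\le\nu$.

Let $r_*$ be the largest $r\ge1$ with $VB^r<m$, or $0$ if there is none. For $1\le r\le r_*$, apply Lemma~\ref{approx} with $\e_r=\sqrt{VB^r/m}$. Each of the resulting sets has at most $m/B$ elements. Their union $\Lambda$ has at most $m$.

Let $\|b\|_2=1$, and rank the coordinates of $b$ by decreasing modulus. For $1\le r\le r_*$, let $y_r$ consist of the coordinates of rank at most $B^r$ that are not used in $y_1,\dots,y_{r-1}$. Then $\|y_r\|_\infty\le B^{-(r-1)/2}$, so the lemma gives $g_r$ with $\|y_r-g_r\|_\infty\le\sqrt{VB/m}$. The unused coordinates are bounded by $B^{-r_*/2}\le\sqrt{VB/m}$. Thus
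$$
\Big\|b-\sum_rg_r\Big\|_\infty\le(r_*+1)\sqrt{VB/m}\le B^{C_0+2}/\sqrt m .
$$
Observation~\ref{duality} completes the proof.
\end{pf}

\subsection{Deleting a proportion of the rows}

For \eqref{second} we lower the large coordinates in $O(\log\nu)$ rounds. In each round, we spread every large coordinate over a translate of a generalized arithmetic progression. The first lemma below supplies progressions for which most of these translates are disjoint. The second realizes the spreading by a Fourier multiplier with small support.

We may assume that $N$ exceeds any given absolute constant, since $K(U)\le\sqrt N$. Put $L=\nu^7$. All boxes $[-L,L]^r$ and the like consist of integer points. A point $u\in S\subset\Z_N$ is {\em isolated in $S$} for $h\in\Z_N^r$ if
$$
u+z\cdot h\notin S\quad\text{for all }z\in[-2L,2L]^r\setminus\{0\}.
$$

\begin{lemma}[Isolation]\label{isolation}
There is an integer $M=M(N)$, with $\nu^{\log\nu}\le M\le\nu^{C\log\nu}$, for which the following holds. For each $1\le r\le\nu$ there is an explicit list of $M$ vectors $h^{(t)}\in\Z_N^r$ such that, whenever
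$$
0<|S|\le N\nu^{-C_1r},
$$
the point $u$ is isolated in $S$ for $h^{(t)}$ for at least half of all pairs $(u,t)$ with $u\in S$. Here $C_1\ge1$.
\end{lemma}

\begin{pf}
Put $P=20\nu L$ and $\e=P^{-4}$. Let $\ell$ be the least integer with $2^\ell\ge8\e^{-2}\log(2N)$, so that $\log\nu\le\ell\le C\log\nu$. Take $\beta$ and a list $(\alpha_v)$, indexed by $v\in\{0,1\}^\ell$, from Lemma~\ref{bias}. Below, $H$ is Shannon entropy, and $V,V_1,V_2,\dots$ are independent and uniform on $[-P,P]$.

{\em Step 1: one generator.} Let $Y$ be a random element of $\Z_N$, independent of $V$, which takes at most $\e N/(2P)$ values. We claim that
\begin{equation}\label{one}
\E_v\,H(V\mid Y+V\alpha_v)\le1/(4\nu).
\end{equation}
Let $0<|j|\le2P$. The equation $j\xi=0$ has at most $2P$ solutions in $\Z_N$. So every set $A$ with $|A|\le\e N/(2P)$ satisfies
\begin{align*}
\E_v|A\cap(A-j\alpha_v)|&=\sum_\xi|\hat{\mathbf 1}_A(\xi)|^2\beta(j\xi)\\
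&\le\e|A|+2P|A|^2/N\le2\e|A| .
\end{align*}
Let $p$ be the probability mass function of $Y$. Integrating the last inequality over the level sets $A=\{p>s\}$ gives
$$
\E_v\sum_x\min\{p(x),p(x+j\alpha_v)\}\le2\e .
$$
In particular, the event $p(Y+j\alpha_v)\ge p(Y)$ has probability at most $2\e$ on average over $v$.

Estimate $V$ from $Y+V\alpha_v$ by maximum likelihood. An error implies this event for one of the $4P$ values of $j$. The average error probability is therefore at most $8P^{-3}$. By Fano's inequality and concavity, the left side of \eqref{one} is $O(P^{-3}\log P)$. This proves the claim.

{\em Step 2: the list.} We choose $\ell$-element sets $I_1,\dots,I_r\subset\{1,\dots,\ell^2\}$ with
\begin{equation}\label{design}
\sum_{j<i}2^{|I_i\cap I_j|}\le3r\quad\text{for all }i .
\end{equation}
Divide the ground set into $\ell$ groups of size $\ell$, and use only sets with one element in each group. A random set $I$ of this kind has $\E\,2^{|I\cap I_j|}=(1+1/\ell)^\ell<3$. So each $I_i$ can be found by inspecting $\ell^\ell$ candidates.

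Put $M=2^{\ell^2}$. For $t\in\{0,1\}^{\ell^2}$, let $h_i^{(t)}=\alpha_v$, where $v$ is the restriction of $t$ to $I_i$.

{\em Step 3: all generators.} Let $X$ be uniform on $S$ and independent of the $V_i$. For fixed $t$, put $Z_i=X+\sum_{j\le i}V_jh_j^{(t)}$. The chain rule and independence give
\begin{align}
H(V_1,\dots,V_r\mid Z_r)&=\sum_iH(V_i\mid Z_r,V_{i+1},\dots,V_r)\notag\\
&=\sum_iH(V_i\mid Z_i).\label{chain}
\end{align}
Fix $i$ and the bits of $t$ outside $I_i$. For $j<i$, the element $h_j^{(t)}$ is then read from a table with $2^{|I_i\cap I_j|}$ entries. Multiply every entry of every table by its own independent copy of $V$, and add all these products to $X$. Call the result $Y$. Its law does not depend on the bits of $t$ in $I_i$. By \eqref{design}, it takes at most $|S|(2P+1)^{3r}\le\e N/(2P)$ values, provided $C_1$ is large enough.

Whatever the bits in $I_i$ are, $Y$ has the law of $Z_{i-1}$ plus an independent summand, which comes from the unused entries. Adding independent noise to an observation cannot decrease conditional entropy. Hence
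$$
H(V_i\mid Z_i)\le H(V_i\mid Y+V_ih_i^{(t)}).
$$
By \eqref{one}, the average of this over $t$ is at most $1/(4\nu)$. So the average of \eqref{chain} is at most $1/4$.

{\em Step 4: isolation.} Given $Z_r$, the tuple $(X,V_1,\dots,V_r)$ is uniform on the set of all representations of $Z_r$, and $X$ is determined by the $V_i$. So \eqref{chain} is the expected logarithm of the number of representations. Thus, for random $t$, there are two or more representations with probability at most $1/4$.

Suppose that $X+z\cdot h^{(t)}\in S$ for some nonzero $z\in[-2L,2L]^r$. Then $(X+z\cdot h^{(t)},V_1-z_1,\dots,V_r-z_r)$ is a second representation, unless $|V_i|>P-2L$ for some $i$. The latter event has probability at most $4Lr/(2P+1)\le1/10$. So $X$ fails to be isolated with probability at most $1/4+1/10<1/2$.
\end{pf}

The next lemma uses the Bessel functions $J_z$, defined for real $x$ by $\exp(ix\sin\theta)=\sum_{z\in\Z}J_z(x)\exp(iz\theta)$. They satisfy
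\begin{equation}\label{bessel}
|J_z(x)|\le\min\Big\{1,\ |x|^{-1/3},\ \frac{|x/2|^{|z|}}{|z|!}\Big\}.
\end{equation}
The middle bound is due to Landau \cite{La}; the other two are classical.

\begin{lemma}[Spreading]\label{spreading}
Let $d\ge1$, $26d\le r\le\nu$ and $h\in\Z_N^r$. There is an explicit partition of $\Z_N$ into $\nu^d$ cells, some possibly empty, with the following property. For every cell $E$ there are a function $\varphi:\Z_N\to[0,(2\nu)^d]$ vanishing outside $E$ and coefficients $|c(z)|\le\nu^{-r/6}$ such that, for all $\xi$,
\begin{equation}\label{expansion}
\Big|\varphi(\xi)-1-\!\!\sum_{z\in[-L,L]^r}\!\!c(z)\,e\Big(\frac{\xi\,z\cdot h}N\Big)\Big|\le N^{-2}.
\end{equation}
\end{lemma}

\begin{pf}
Take a prime $p\in(\nu,2\nu]$. For $k\le r$ and $j\le d$, let $v_{kj}\in\{0,\dots,p-1\}$ be the residue of $k^{j-1}$. Any $d$ rows of this Vandermonde matrix are independent modulo $p$, and hence over $\mathbb Q$. Define $\Phi:\Z_N\to(\R/\Z)^d$ by
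$$
\Phi_j(\xi)=\nu\sum_{k=1}^rv_{kj}\sin(2\pi h_k\xi/N).
$$
Put $\omega=1/(8\nu)$, and divide the torus into $\nu^d$ cubes of side $8\omega$. Compute every coordinate of $\Phi(\xi)$ with error less than $\omega$. The cube that contains the computed point determines the cell of $\xi$.

Let $\psi$ be the convolution on $\R/\Z$ of the uniform density on $[-2\omega,2\omega]$ with $\nu^2$ copies of the uniform density on $[-\omega/\nu^2,\omega/\nu^2]$. Then $0\le\psi\le2\nu$, and $\psi$ is supported in $[-3\omega,3\omega]$. Its Fourier coefficients satisfy $\gamma_0=1$ and
$$
|\gamma_q|\le\min\{1,\ (Q/(\pi|q|))^{\nu^2}\},\qquad Q=4\nu^3 .
$$
In particular, $\sum_{|q|>Q}|\gamma_q|\le2^{-\nu^2}$.

If $\theta$ is the center of the cube of $E$, put
$$
\varphi(\xi)=\prod_{j=1}^d\psi(\Phi_j(\xi)-\theta_j).
$$
This function has the required range and support. Expanding each factor, we write $\varphi=\sum_{q\in\Z^d}\Gamma_q\,e(q\cdot\Phi)$, where $\Gamma_0=1$ and $|\Gamma_q|\le1$. The terms with $q\notin[-Q,Q]^d$ contribute at most $d\,2^{-\nu^2}(2Q+2)^d\le N^{-2}/2$.

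For nonzero $q\in[-Q,Q]^d$, put $x_k=2\pi\nu\sum_jv_{kj}q_j$. Then
\begin{equation}\label{product}
e(q\cdot\Phi(\xi))=\sum_{z\in\Z^r}\prod_{k=1}^rJ_{z_k}(x_k)\;e\Big(\frac{\xi\,z\cdot h}N\Big).
\end{equation}
Since $|x_k|\le16\pi\nu^6$, the last bound in \eqref{bessel} gives $\sum_{|z|>L}|J_z(x_k)|\le2^{-L}$. So the terms with $z\notin[-L,L]^r$, summed over all these $q$, contribute at most
$$
(2Q+1)^d\,r\,2^{-L}(2L+2)^r\le N^{-2}/2 .
$$
Collecting the remaining terms gives \eqref{expansion}.

Finally, fewer than $d$ of the $x_k$ vanish, and the others have modulus at least $\nu$. By \eqref{bessel}, each coefficient in \eqref{product} has modulus at most $\nu^{-(r-d)/3}$. There are at most $\nu^{4d}$ values of $q$. Hence $|c(z)|\le\nu^{4d-(r-d)/3}\le\nu^{-r/6}$.
\end{pf}

We can now describe the set of deleted rows.

\medskip
\noindent\textsc{Algorithm to select the rows}
\begin{itemize}
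\item Put $\mu=m/N$. Let $d$ be the least integer with $\nu^d\ge2\nu M/\mu$. Set $w(\xi)=0$ for all $\xi\in\Z_N$.
\item For each $r$ with $26d\le r\le\nu$ and each vector $h^{(t)}$ of Lemma~\ref{isolation}, form the partition of Lemma~\ref{spreading}. Select a cell $E_{r,t}$ on which the sum of $2^{w(\xi)}$ is least. Increase $w$ by $1$ on this cell.
\item Output $\Lambda=\bigcup_{r,t}E_{r,t}$.
\end{itemize}
\medskip

The running time is polynomial in $N$. Each selection multiplies $\sum_\xi2^{w(\xi)}$ by at most $1+\nu^{-d}$, and there are at most $\nu M$ selections. So the final sum is at most $N\exp(\mu/2)\le N+m$. It follows that
\begin{equation}\label{overlap}
|\Lambda|\le m,\qquad w(\xi)\le\nu+1\quad\text{for all }\xi .
\end{equation}
We have $d\ge\log\nu$ and $\nu^d\le2\nu^2M/\mu$. Since $M\le\nu^{C\log\nu}$, we also have $2^d=(\nu^d)^{1/\log\nu}\le\nu^C/\mu$. Therefore
\begin{equation}\label{height}
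(2\nu)^d/M\le(\nu/\mu)^C .
\end{equation}
Although $M$ is larger than every power of $\nu$, these bounds let one round cost only a power of $\nu/\mu$.

\begin{lemma}[One round]\label{round}
There is $A=(\nu/\mu)^C$ with the following property. If $r\ge26d$ and $|\supp y|\le N\nu^{-C_1r}$, then some $g$ with spectrum in $\Lambda$ satisfies
$$
\|y-g\|_2\le A\|y\|_2,\qquad\|y-g\|_\infty\le A\nu^{-r/6}\|y\|_\infty .
$$
\end{lemma}

\begin{pf}
We may assume that $y\ne0$, so that $\nu^r\le N$ and $r\le\nu$. By Lemma~\ref{isolation}, at least a third of the points of $\supp y$ are isolated for at least $M/4$ values of $t$. Remove these points and repeat. This splits $\supp y$ into at most $2\nu$ parts. Isolation is inherited by subsets. So, at the cost of a factor $2\nu$, we may assume that every $u\in\supp y$ is isolated in $\supp y$ for $n(u)\ge M/4$ values of $t$.

Put $y_t(u)=y(u)/n(u)$ if $u$ is isolated for $h^{(t)}$, and $y_t(u)=0$ otherwise. Then $\sum_ty_t=y$, and
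\begin{equation}\label{pieces}
\sum_t\|y_t\|_2^2\le\frac4M\|y\|_2^2,\qquad\|y_t\|_\infty\le\frac4M\|y\|_\infty .
\end{equation}
Let $\varphi_t$ and $c_t$ be given by Lemma~\ref{spreading} for the cell $E_{r,t}$. Define $g_t$ by $\hat g_t=\varphi_t\hat y_t$, and put $g=\sum_tg_t$. The spectrum of $g$ lies in $\Lambda$. By \eqref{expansion},
$$
g_t=y_t+\sum_{z\in[-L,L]^r}c_t(z)\,y_t(\cdot+z\cdot h^{(t)})+\rho_t,
$$
where $\|\rho_t\|_2\le N^{-2}\|y_t\|_2$. By isolation, the translates in this sum have pairwise disjoint supports. This has two consequences.

First, $\|g_t-y_t\|_\infty\le(\nu^{-r/6}+N^{-3/2})\|y_t\|_\infty$. By \eqref{pieces},
$$
\|y-g\|_\infty\le8\nu^{-r/6}\|y\|_\infty .
$$
Second, the translates with $z\ne0$ are orthogonal to $y_t$, so $\langle g_t,y_t\rangle\le3\|y_t\|_2^2$. Since $0\le\varphi_t\le(2\nu)^d$, we obtain
$$
\|g_t\|_2^2\le(2\nu)^d\langle g_t,y_t\rangle\le3(2\nu)^d\|y_t\|_2^2 .
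$$
By \eqref{overlap}, each frequency lies in the spectra of at most $\nu+1$ of the $g_t$. The Cauchy--Schwarz inequality and \eqref{pieces} now give
$$
\|g\|_2^2\le(\nu+1)\sum_t\|g_t\|_2^2\le12(\nu+1)\frac{(2\nu)^d}M\|y\|_2^2 .
$$
It remains to apply \eqref{height}.
\end{pf}

\begin{pf}[Proof of \eqref{second}]
Put $\theta_r=\nu^{C_1r/2}/\sqrt N$, and consider the norms
$$
\|b\|_{(r)}=\max\{\|b\|_2,\ \|b\|_\infty/\theta_r\}.
$$
Let $r\ge26d$ and $r'=\lfloor(1+\frac1{3C_1})r\rfloor$, so that $\nu^{-r/6}\theta_{r'}\le\theta_r$. Suppose that $\|b\|_{(r')}\le1$. Let $y$ consist of the coordinates of $b$ with modulus greater than $\theta_r$. Then $|\supp y|\le\theta_r^{-2}=N\nu^{-C_1r}$. Take $g$ from Lemma~\ref{round}. Writing $b-g=(b-y)+(y-g)$, we get
\begin{equation}\label{step}
\|b-g\|_{(r)}\le1+A .
\end{equation}

Put $r_0=26d$ and $r_{j+1}=r_j'$. Since $d\ge\log\nu$ is large, $r_{j+1}\ge(1+\frac1{6C_1})r_j$. Hence $r_s\ge\nu$ for some $0\le s\le C\log\nu$. Then $\theta_{r_s}\ge1$, so $\|b\|_{(r_s)}=\|b\|_2$ for every $b$.

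Apply \eqref{step}, with rescaling, for $r=r_{s-1},\dots,r_0$. We obtain $g$ with spectrum in $\Lambda$ such that
$$
\|b-g\|_\infty\le(1+A)^s\,\nu^{13C_1d}\,\|b\|_2/\sqrt N .
$$
Both $(1+A)^s$ and $\nu^d\le2\nu^2M/\mu$ are at most $(\nu/\mu)^{C\log\nu}$. By Observation~\ref{duality}, this proves \eqref{second} and completes the proof of Theorem~\ref{main}.
\end{pf}

\begin{rem}{History}
Several of the tools above are borrowed. Separating frequencies by their residues modulo primes underlies Iwen's algorithm \cite{Iw}. Classifying points by the branching of a dyadic tree is familiar from Bourgain's work on the discretized ring theorem \cite{Bo}, and it parallels the use of block sources in \cite{SSZ}. The sets \eqref{design} are the weak designs of Raz, Reingold and Vadhan \cite{RRV}. The tables in Lemma~\ref{isolation} adapt the arguments of Nisan and Wigderson \cite{NW} and of Trevisan \cite{Tr} to the entropy of sums. Indyk \cite{In} and Guruswami, Lee and Razborov \cite{GLR} also spread a vector in $O(\log\log N)$ rounds, and the removal and redistribution of large coefficients follows \cite{LV}.
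\end{rem}

\end{document}
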